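# Minimax Counterfactual Mean-variance Optimization in Any Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kim, Mishler and Zubizarreta estimate the solution of a counterfactual mean-variance program at the rate $n^{-1/2}\vee\varepsilon_\pi\varepsilon_\mu$, where $\varepsilon_\pi$ and $\varepsilon_\mu$ are the propensity and regression errors. Their theorem requires a fixed number of outcomes and a fixed positive definite covariance matrix. For bounded outcomes and long-only allocations, we remove both requirements. We obtain finite-sample bounds under arbitrarily many estimated constraints, and we determine the minimax regret on the simplex jointly in sample size, dimension, sparsity, conditioning and nuisance accuracy. Its nuisance term never exceeds $\varepsilon_\pi\min(\varepsilon_\pi,\varepsilon_\mu)$, and the doubly robust plug-in estimator can miss the minimax rate by a factor of nearly $\sqrt n$. With an estimated return floor, the minimax rate in any fixed dimension of at least three becomes $n^{-1/4}\vee\sqrt{\varepsilon_\pi\varepsilon_\mu}$. A calibrated version of our estimator keeps the finite-sample guarantees and agrees with the doubly robust estimator in the classical regime.

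## 1 Introduction

An intervention can change both the means of several outcomes and the way they move together. A planner who divides a resource among these outcomes therefore needs the mean-variance allocation of the *counterfactual* distribution. In applications the outcomes are often numerous and nearly collinear, so small errors in their moments can move the allocation a long way. This paper asks how accurately the allocation can then be learned.

### 1.1 Related Work

Kim, Mishler and Zubizarreta (2022), henceforth KMZ, introduced the problem. They insert doubly robust moment estimates into the program. Their Theorem 3.1 gives the rate above, and their Theorem 3.2 gives asymptotic normality under linear independence of the active constraints (LICQ) and strict complementarity. Kim (2025) treats more general finite-dimensional counterfactual programs.

For learning with nuisance functions, Foster and Syrgkanis (2023) obtain a fourth-order remainder under strong convexity and a second-order remainder without it. Kramer, Kennedy and Opper (2026) give minimax rates for a sparse vector of counterfactual means. In our problem the curvature and the constraints must also be estimated, and the curvature may vanish. We use the structure-agnostic model of Balakrishnan, Kennedy and Wasserman (2023) and Jin and Syrgkanis (2024), with a mixture construction in the style of Robins et al. (2009).

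The sampling term in our rate is familiar from aggregation (Tsybakov 2003; Rigollet and Tsybakov 2011). Our use of Maurey's empirical method follows Lecué (2013), and Bellec, Lecué and Tsybakov (2018) use related multiscale noise bounds. Square-root sensitivity of solutions to their constraints is classical (Bonnans and Shapiro 2000).

Our estimator is a form of model calibration (Deville and Särndal 1992; Wu and Sitter 2001) with approximate balance (Zubizarreta 2015; Athey, Imbens and Wager 2018). For scalar targets, Gu et al. (2026) also let the balance tolerance depend on the size of the function being balanced. Their model supplies a class of learners, whereas ours supplies only fitted functions.

### 1.2 Contribution and Outline

Section 2 sets up the problem. Section 3 constructs one set of nonnegative weights that satisfies, in every direction, the better of an inverse-weighting error bound and a doubly robust one. This leads to our extension of KMZ's rate theorem (Theorem 3.1) and to the minimax rates (Theorem 3.2). Section 4 shows how to retain KMZ's limit distribution. Section 5 gives an example in which their estimator is inconsistent and ours is consistent, and Section 6 lists what remains open.

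## 2 Problem Formulation

We observe $n$ independent copies of $Z=(Y,A,X)\sim\mathbb P$, with $Y\in\mathbb R^k$. Fix a treatment level $a$, and write $D=\mathbb 1(A=a)$ and $\pi(X)=\mathbb P(D=1\mid X)$. We assume throughout:

- **(C1)** $Y=Y^a$ when $D=1$.
- **(C2)** $D$ and $Y^a$ are independent given $X$.
- **(C3)** $\pi(X)\ge\pi_0$ for a known $\pi_0>0$.

Let $m=\mathbb E Y^a$, $\Sigma=\operatorname{cov}(Y^a)$ and $\Delta=\{w\ge0:\mathbf 1^\top w=1\}$. For $\lambda\ge0$, the target $w^*$ is a solution of

$$
\text{minimize}\quad f(w)=\tfrac12w^\top\Sigma w-\lambda m^\top w
\qquad\text{over}\quad\mathcal S=\{w\in\Delta:Bw\le c\}.\tag{P}
$$

Here $B=B_0+\Gamma[m,\Sigma]^\top$, where $B_0,\Gamma,c$ are known and each row of $\Gamma$ has $\ell_1$ norm at most one. The number of rows is arbitrary. KMZ's default constraint, the return floor $m^\top w\ge r_{\min}$, has this form.

Two numbers describe the difficulty of (P). The first is the Slater margin
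$$\gamma=\max_{w\in\Delta}\min_l(c-Bw)_l.$$
The second is any $\kappa\in[0,1]$ such that
$$
\|v\|_\Sigma^2:=v^\top\Sigma v\ge\kappa\|v\|_2^2\quad\text{whenever }\mathbf 1^\top v=0.\tag{1}
$$
The value $\kappa=0$ is allowed, with $s/0=\infty$ for $s>0$.

We measure accuracy by the Euclidean error, the *regret* $f(w)-f(w^*)$, and the *tracking error* $\|w-w^*\|_\Sigma$. First-order optimality gives
$$
\tfrac12\|w-w^*\|_\Sigma^2\le f(w)-f(w^*),\qquad w\in\mathcal S.\tag{2}
$$
In particular, the tracking error does not depend on which solution $w^*$ is used.

**Notation.** $\mathbb P_n$ is the sample average, $\|g\|_n^2=\mathbb P_ng^2$, and $\|\cdot\|_{2,\mathbb P}$ is the $L_2(\mathbb P)$ norm. A vector $v$ is $s$-sparse if its number of nonzero entries, $\|v\|_0$, is at most $s$. The constants $C,C_0,C_1$, and those implicit in $\lesssim$ and $\asymp$, depend only on $\pi_0$.

## 3 Estimation and Optimality

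Put $Y_0=1$ and $p=k+1$. For $0\le i,j\le k$ let $\sigma_{ij}(X)=\mathbb E(Y_iY_j\mid X,D=1)$, so that $\sigma_{i0}$ is the regression of $Y_i$. We assume:

- **(A1)** The fits $\widehat\pi$ and $\widehat\sigma_{ij}$ come from an independent sample, on which we condition, and $\widehat\sigma_{00}=1$.
- **(A2)** $|Y_i|\le1$, $|\widehat\sigma_{ij}|\le1$ and $\pi_0\le\widehat\pi\le1$.
- **(A3)** $\|\widehat\pi-\pi\|_{2,\mathbb P}\le\varepsilon_\pi$ and $\max_{i,j}\|\widehat\sigma_{ij}-\sigma_{ij}\|_{2,\mathbb P}\le\varepsilon_\mu$.

The errors in (A3) need not be small or known. Their product $r_n=\varepsilon_\pi\varepsilon_\mu$ is KMZ's remainder, up to a factor of two.

Choose a confidence parameter $x\ge1$ with $\log(ep)+x\le n$. For $q=1,\dots,p$ define
$$
\rho_q=\sqrt{\frac{q\log(ep/q)+x}{n}},\qquad
\theta_q=\rho_q+\frac{\mathbb 1(q<p)}{\sqrt q},\qquad
N_q(v)=\|v\|_\Sigma+\theta_q\|v\|_1.
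$$
Let $\widehat h_j=(\widehat\sigma_{0j},\dots,\widehat\sigma_{kj})^\top$. Let $\mathcal C$ be the set of weight vectors $\omega\in[1,1/\pi_0]^n$ such that
$$
\big|\mathbb P_n\{(D\omega-1)u^\top\widehat h_j\}\big|
\le\frac{4\rho_q}{\pi_0}\big(\|u^\top\widehat h_j\|_n+\theta_q\|u\|_1\big)
\quad\text{for all }u\in\mathbb R^p,\ j,\ q.\tag{3}
$$
The estimator has three steps.

1. Let $\widehat\omega$ be the Euclidean projection of $(1/\widehat\pi(X_t))_{t\le n}$ onto $\mathcal C$. If $\mathcal C$ is empty, leave the vector unchanged.
2. Let $\widehat m$ and $\widehat\Sigma$ be the mean and covariance of the distribution $\widehat Q$ that gives the $t$-th outcome vector mass proportional to $D_t\widehat\omega_t$. If every $D_t=0$, take $\widehat Q$ to be a point mass at zero.
3. Let $\widehat w$ solve (P) with $(m,\Sigma)$ replaced by $(\widehat m,\widehat\Sigma)$. If this program is infeasible, return any point of $\Delta$.

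By duality of support functions, (3) holds for a given pair $(j,q)$ exactly when some $z\in\mathbb R^n$ satisfies
$$\|z\|_n\le4\rho_q/\pi_0,\qquad \|\mathbb P_n\{(D\omega-1-z)\widehat h_j\}\|_\infty\le4\rho_q\theta_q/\pi_0.$$
Step 1 is therefore a second-order cone program of polynomial size. Step 3 is a convex quadratic program, because $\widehat\Sigma$ is always positive semidefinite.

We first bound the moment error in a direction $v$,
$$
\mathcal E(v)=\max\big\{|(\widehat m-m)^\top v|,\ \|(\widehat\Sigma-\Sigma)v\|_\infty\big\}.
$$

**Lemma 3.1.** *Under (A1)–(A3), with probability at least $1-e^{-x}$, for all $v\in\mathbb R^k$ and all $q$,*
$$
\mathcal E(v)\le C_0\Big[\rho_qN_q(v)+\varepsilon_\pi\min\{N_q(v),\ \varepsilon_\mu\|v\|_1\}\Big],
\qquad \|v\|_{\widehat\Sigma}\le C_0N_q(v).\tag{4}
$$

All proofs are in the supplementary material. The minimum in (4) is the source of the improvement. A direction of small variance has small error, however poorly the regressions are fitted.

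For $d\in[1,\infty]$, define a sampling term and a nuisance term by
$$
\Psi(d)=\max_{q\in\mathbb N,\ 1\le q\le d\wedge k}\min\Big\{\frac{q\log(ek/q)}n,\frac1q\Big\},
\qquad
\Phi(d)=\min\{\varepsilon_\pi^2,\ r_n,\ d\,r_n^2\}.
$$
The last entry of $\Phi$ is omitted when $d=\infty$. Set
$$R(d)=\Psi(d)+\Phi(d)+x/n,\qquad \delta=C_1(\rho_1+r_n).$$

With estimated constraints, the sensitivity of the true program also matters. Let $\mathcal W_\delta$ contain all solutions of (P) with $c$ replaced by any $c'$ such that $\|c'-c\|_\infty\le\delta$. Put $\Omega(\delta)=\sup_{w\in\mathcal W_\delta}\|w-w^*\|_\Sigma$.

**Theorem 3.1.** *Assume (A1)–(A3). There are constants $C,C_1$ such that, with probability at least $1-e^{-x}$, the following hold simultaneously for all programs (P).*

*(i) If $\mathcal S=\Delta$ and $w^*$ is $s$-sparse, then*
$$
\frac\kappa2\|\widehat w-w^*\|_2^2\le\frac12\|\widehat w-w^*\|_\Sigma^2
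\le f(\widehat w)-f(w^*)\le C(1+\lambda)^2R(s/\kappa).
$$

*(ii) For general $\mathcal S$, suppose that $\gamma\ge2\delta$ and that all members of $\mathcal W_\delta$ are $s$-sparse. Put $K=(1+\lambda)(1+1/\gamma)$. Then the estimated program is feasible and*
$$
\|\widehat w-w^*\|_\Sigma\le
\min\Big\{CK\sqrt{R(s/\kappa)}+\Omega(\delta),\ \ C\sqrt{K\delta}\Big\}.
$$

The choice $s=k$ is always allowed. The estimator uses none of $s,\kappa,\gamma,\varepsilon_\pi,\varepsilon_\mu$.

When the other coefficients are fixed, the solution of a strictly convex quadratic program is a Lipschitz function of the right-hand side on the set where the program is feasible (Yen 1995). Thus $\Omega(\delta)=O(\delta)$ for fixed $k$ and $\mathbb P$ with $\Sigma\succ0$, and part (ii) recovers KMZ's rate $r_n\vee n^{-1/2}$.

At the other extreme, part (i) shows that for fixed $\lambda$, any $k$, and any covariance matrix, singular or not, the regret is at most a constant times
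$$
\min\Big\{\frac kn,\sqrt{\frac{\log(ek)}n}\Big\}+\varepsilon_\pi\min(\varepsilon_\pi,\varepsilon_\mu)+\frac xn .
$$

**Remark 1.** A condition such as $\gamma>0$ is also needed in KMZ's theorem. Take two independent fair signs as outcomes, $\pi=1/2$, no covariates, exact fits and $r_{\min}=0$. Both doubly robust means are then negative with probability tending to $1/4$, and on that event the estimated program is infeasible.

We now turn to optimality. An estimator is any $\Delta$-valued function of the sample and the fits. For a class of pairs (distribution, fits), the *minimax risk* is the infimum of the numbers $z$ such that some estimator has loss at most $z$ with probability at least $0.9$ throughout the class. All classes below impose (C1)–(C3), (A1)–(A3) and (1).

**Theorem 3.2.** *Let $\lambda=1$, $\pi_0\le1/4$, $k\ge3$ and $\varepsilon_\pi,\varepsilon_\mu\in[0,1]$.*

*(i) Let $\mathcal S=\Delta$, $2\le s\le k$ and $0\le\kappa\le1/25$. Over the class with an $s$-sparse solution, the minimax regret and the minimax squared tracking error are both of order*
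$$
\Psi(s)+\min\Big\{\varepsilon_\pi^2,\ \varepsilon_\pi\varepsilon_\mu,\ \frac s\kappa\varepsilon_\pi^2\varepsilon_\mu^2\Big\}.
$$

*(ii) Over the same class with $\kappa>0$, the minimax squared Euclidean error $\mathfrak M$ satisfies*
$$
\Psi(s)+\min\Big\{1,\frac{\Phi(s/\kappa)}\kappa\Big\}
\lesssim\mathfrak M\lesssim
\min\Big\{1,\frac{\Psi(s)+\Phi(s/\kappa)}\kappa\Big\}.
$$
*The upper bound is the exact order if $\kappa$ is bounded away from zero or if $s^2\log(ek/s)\le n\kappa$.*

*(iii) Let $\mathcal S=\{w\in\Delta:m^\top w\ge0\}$, $\kappa=1/25$ and $0<\gamma_0\le1/500$. Over the class with $\gamma\ge\gamma_0$, the minimax squared Euclidean error satisfies*
$$
\min\Big\{1,\frac{n^{-1/2}+r_n}{\gamma_0}\Big\}
\lesssim\mathfrak M\lesssim
\min\Big\{1,\frac{\sqrt{\log(k)/n}+r_n}{\gamma_0}\Big\}.
$$
*The lower bound persists if $\Sigma\succ0$, LICQ and strict complementarity are required.*

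The estimator $\widehat w$ attains the upper bound in (iii). It attains those in (i) and (ii) when $s=k$, when $\kappa$ is bounded away from zero, or when $s^2\log(ek/s)>n$. In the remaining case it still attains the nuisance term, and the proof uses a search over supports to obtain the sampling term.

Part (iii) shows that no estimator attains KMZ's rate uniformly for their default program. This is so even with three well-conditioned outcomes and a constant Slater margin. For fixed $k$, our estimator has both their pointwise rate and the best uniform rate, $n^{-1/4}\vee\sqrt{r_n}$.

## 4 Calibration of the Doubly Robust Estimator

Approximate balance need not give an asymptotically normal estimator. To retain inference, we use the weighted moments as a check on the doubly robust ones.

Let $(\check m,\check\Sigma)$ be KMZ's estimates, formed from the raw moments
$$\mathbb P_n\{D(Y_iY_j-\widehat\sigma_{ij})/\widehat\pi+\widehat\sigma_{ij}\}.$$
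Accept them if $\widehat\Sigma$ and $\check\Sigma$ are positive definite and every column of
$$\widehat\Sigma^{-1/2}[\check m-\widehat m,\ \check\Sigma-\widehat\Sigma]$$
has Euclidean norm at most $4C_0\rho_1$. Let $(\bar m,\bar\Sigma)$ equal $(\check m,\check\Sigma)$ on acceptance and $(\widehat m,\widehat\Sigma)$ otherwise. Let $\bar w$ be the resulting allocation.

**Theorem 4.1.** *Assume (A1)–(A3).*

*(i) Lemma 3.1 and Theorem 3.1 hold for $(\bar m,\bar\Sigma,\bar w)$, with larger constants.*

*(ii) Fix $k$, $\mathbb P$ and the program, with $\Sigma\succ0$ and $\gamma>0$. Let $x\to\infty$ with $x=o(n)$. Then $\|\bar w-w^*\|_2=O_{\mathbb P}(r_n\vee n^{-1/2})$. If $r_n=O_{\mathbb P}(n^{-1/2})$, then $(\bar m,\bar\Sigma)=(\check m,\check\Sigma)$ with probability tending to one.*

Under KMZ's condition $r_n=o_{\mathbb P}(n^{-1/2})$, the allocation $\bar w$ therefore has the same limit distribution as theirs.

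## 5 An Illustration

The following sequence of distributions separates the two estimators. Take $k=2$, $\lambda=1$, $\mathcal S=\Delta$ and $\pi=1/2$. Let $X,U_1,U_2$ be independent fair signs, and set
$$
\nu=\frac{\log n}{\sqrt n},\qquad\beta=\frac1{\log^2n},\qquad\alpha^2=\nu\beta,\qquad Y^a=\alpha(U_1,U_2).
$$
Then $w^*=(1/2,1/2)$ and we may take $\kappa=\alpha^2$. Use exact second-moment fits, together with
$$1/\widehat\pi=2(1-\nu X),\qquad(\widehat\sigma_{10},\widehat\sigma_{20})=\beta X(1,-1).$$
All fits are consistent, and $r_n\asymp\alpha^2=o(n^{-1/2})$.

Since $\mathbb E(1-D/\widehat\pi\mid X)=\nu X$, we have
$$
\check m=\alpha^2(1,-1)^\top+O_{\mathbb P}\{(\alpha+\beta)n^{-1/2}\},
\qquad\check\Sigma=\alpha^2\{I+o_{\mathbb P}(1)\}.
$$
The remainder in $\check m$ is $o_{\mathbb P}(\alpha^2)$. After division by $\alpha^2$, the estimated objective converges uniformly to $\frac12\|w\|_2^2-w_1+w_2$, whose unique minimizer on $\Delta$ is $(1,0)$.

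KMZ's allocation is thus inconsistent along this sequence, with regret of order $1/(\sqrt n\log n)$. Their linear shrinkage and positive definite correction leave the limit unchanged.

With $x=\log n$, Theorem 3.1 gives our estimator regret $O_{\mathbb P}(\log^2n/n)$ and squared Euclidean error $O_{\mathbb P}(\log^3n/\sqrt n)$.

## 6 Discussion

The product of the nuisance errors determines their cost when the dimension and covariance are fixed. In general the two errors play different roles. An accurate propensity score protects directions of low variance, and an inaccurate regression adjustment can destroy that protection.

Our finite-sample results require bounded outcomes and long-only weights, and the constants have not been optimized. Three questions remain open:

- the factor $\sqrt{\log k}$ in Theorem 3.2(iii);
- the Euclidean sampling term when $\kappa$ is small and $s$ is large;
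- whether the search over supports can be avoided.

---

# SUPPLEMENTARY MATERIAL

## A Proofs

**Extra notation.** Write $\mathbf e_i$ for the coordinate vectors, and set
$$\ell_q=q\log(ep/q),\qquad L_q=q\log(ek/q),\qquad y_q=8n\rho_q^2=8(\ell_q+x).$$
The sequence $\ell_q$ increases for $q\le p$. For $q\le k$, the sequence $L_q$ increases and $\ell_q\le2L_q$.

We use Bernstein's inequality in the following form. Suppose $n$ independent variables lie within $b$ of their means and have average variance at most $\sigma^2$. Then their average is within $\sigma\sqrt{2y/n}+by/n$ of its mean, except with probability $2e^{-y}$. Applied to $\varphi^2$, this gives
$$
\|\varphi\|_n\le\|\varphi\|_{2,\mathbb P}+\|\varphi\|_\infty\sqrt{y/n}\tag{5}
$$
with the same exceptional probability.

### A.1 Proof of Lemma 3.1

**Lemma A.1.** *Fix $q$. Let $G$ be a random seminorm on $\mathbb R^p$. Let $|\cdot|$ be the seminorm of a fixed positive semidefinite matrix, with $|\mathbf e_i|\le1$. Suppose that for a constant $J>0$ and each fixed $u$,*
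$$\mathbb P\{G(u)>J(|u|+\rho_q\|u\|_1)\}\le2e^{-y_q}.$$
*Then, except with probability $2(ep)^{-5}e^{-x}$, for all $u$,*
$$G(u)\le2J\Big[|u|+\big\{\rho_q+q^{-1/2}\mathbb 1(\|u\|_0>q)\big\}\|u\|_1\Big].$$

*Proof.* In each coordinate subspace of dimension $q$, the unit ball of the norm $|u|+\rho_q\|u\|_1$ has a $1/2$-net in that norm with at most $5^q$ points. In total there are at most $\binom pq5^q\le e^{3\ell_q}$ points. Since $\ell_q\ge\log(ep)$, a union bound gives $G\le J$ at all of them with the stated probability. On each ball we then have $\sup G\le J+\frac12\sup G$. This proves the claim for $q$-sparse $u$.

For general $u$, scale so that $\|u\|_1=1$. Let $W$ be the average of $q$ independent vectors, each equal to $\operatorname{sign}(u_i)\mathbf e_i$ with probability $|u_i|$. Then $W$ is $q$-sparse, $\|W\|_1\le1$, $\mathbb EW=u$ and $\mathbb E|W|^2\le|u|^2+1/q$. By convexity,
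$$G(u)\le\mathbb E_WG(W)\le2J(|u|+q^{-1/2}+\rho_q).\qquad\square$$

For $v\in\mathbb R^k$ put $u=(-m^\top v,v)$, so that $\|u\|_1\le2\|v\|_1$. With $\xi=Y-m$ and $0\le j\le k$, define
$$
F_j=(v^\top\xi)Y_j,\qquad g_j=\mathbb E(F_j\mid X,D=1)=\sum_iu_i\sigma_{ij},\qquad\widehat g_j=u^\top\widehat h_j.
$$
Also set
$$\omega^\circ=1/\pi,\qquad \zeta=D(\widehat\omega-\omega^\circ),\qquad V(v)^2=\mathbb P_n\mathbb E\{(v^\top\xi)^2\mid X,D=1\}.$$
Then $|F_j|\le2\|v\|_1$, $|\zeta|\le1/\pi_0$ and $\|g_j\|_n\le V(v)$. Split the regression error $b_{ij}=\widehat\sigma_{ij}-\sigma_{ij}$ as $b'_{ij}+b''_{ij}$, where $b'_{ij}=b_{ij}\mathbb 1(|b_{ij}|\le\varepsilon_\mu/\rho_1)$.

**Step 1: a good event.** We establish five statements, uniformly in $v,i,j,q$. When Lemma A.1 is applied to $v$, the extra coordinate is ignored.

(a) *$\omega^\circ\in\mathcal C$.* Given the covariates, the variables $D_t\omega_t^\circ-1$ are independent and centered, with ranges of length at most $1/\pi_0$. Hoeffding's inequality verifies the hypothesis of Lemma A.1 for the left side of (3), with $|u|=\|u^\top\widehat h_j\|_n$ and $J=2\rho_q/\pi_0$.

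(b) *$\|Dv^\top\xi\|_n+V(v)\lesssim N_q(v)$.* Each term is the empirical norm of a function bounded by $2\|v\|_1$ whose $L_2(\mathbb P)$ norm is at most $\|v\|_\Sigma$. Apply (5) and Lemma A.1.

(c) *$|(\mathbb P_n-\mathbb P)(D\omega^\circ F_j)|\lesssim\rho_qN_q(v)$.* The summands have variance at most $\|v\|_\Sigma^2/\pi_0$ and size at most $2\|v\|_1/\pi_0$. Apply Bernstein's inequality and Lemma A.1.

(d) *$|\mathbb P_n\{\zeta(F_j-g_j)\}|\lesssim\rho_q\{V(v)+\theta_q\|v\|_1\}$.* Condition on $(X_t,D_t)_{t\le n}$, which fixes $\zeta$. The summands are then independent and centered, with average variance at most $V(v)^2/\pi_0^2$ and size at most $4\|v\|_1/\pi_0$. Apply Bernstein's inequality and Lemma A.1 with the seminorm $V/2$.

(e) *We have*
$$\|1/\widehat\pi-\omega^\circ\|_n\lesssim\varepsilon_\pi+\rho_1,\qquad\|b'_{ij}\|_n\lesssim\varepsilon_\mu,\qquad\mathbb P_n|b''_{ij}|\lesssim\rho_1\varepsilon_\mu+\rho_1^2.$$
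Apply (5) with $y=y_1$ to $1/\widehat\pi-\omega^\circ$, to $b'_{ij}$ and to $|b''_{ij}|^{1/2}$. For the last function, use $\mathbb P|b''_{ij}|\le\rho_1\varepsilon_\mu$.

We have used Lemma A.1 at most $4p^2$ times, and (e) consists of at most $3p^2$ events. The total failure probability is at most $14p^2(ep)^{-5}e^{-x}\le e^{-x}$. We work on the event where (a)–(e) hold.

**Step 2: two bounds on the effect of estimating the weights.** Projection onto a closed convex set does not increase the distance to any point of the set. Thus (a) and (e) give $\|\zeta\|_n\lesssim\varepsilon_\pi+\rho_1$. By Cauchy–Schwarz and (b),
$$
|\mathbb P_n(\zeta F_j)|\lesssim(\varepsilon_\pi+\rho_1)N_q(v).\tag{6}
$$

Now suppose that $\varepsilon_\mu\|v\|_1\le N_q(v)$. Use Cauchy–Schwarz for $b'_{ij}$ and the boundedness of $\zeta$ for $b''_{ij}$. Together with $\|b''_{ij}\|_n^2\le2\mathbb P_n|b''_{ij}|$, statement (e) yields
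$$|\mathbb P_n(\zeta b_{ij})|\lesssim r_n+\rho_1\varepsilon_\mu+\rho_1^2,\qquad\|b_{ij}\|_n\lesssim\varepsilon_\mu+\rho_1.$$
Since also $\rho_1\|v\|_1\le N_q(v)$, it follows that
$$|\mathbb P_n\{\zeta(g_j-\widehat g_j)\}|\lesssim r_n\|v\|_1+\rho_1N_q(v),\qquad\|\widehat g_j\|_n\lesssim N_q(v).$$
Both $\widehat\omega$ and $\omega^\circ$ satisfy (3), so $|\mathbb P_n(\zeta\widehat g_j)|\lesssim\rho_qN_q(v)$. Adding (d) and using (b), we obtain
$$
|\mathbb P_n(\zeta F_j)|\lesssim\rho_qN_q(v)+r_n\|v\|_1.\tag{7}
$$

Let $T$ denote the bracket in (4). Use (7) when $\varepsilon_\mu\|v\|_1\le N_q(v)$ and (6) otherwise. With (c), this shows that for every $v$,
$$|\mathbb P_n(D\widehat\omega F_j)-\mathbb P(D\omega^\circ F_j)|\lesssim T.$$
The expectation here is $0$ for $j=0$ and $(\Sigma v)_j$ for $j\ge1$. In both cases its absolute value is at most $\|v\|_\Sigma$.

**Step 3: normalization.** Let $M=\mathbb P_n(D\widehat\omega)$. Taking $j=0$, $q=1$ and $u=\mathbf e_0$ in (3) gives $|M-1|\le12\rho_1/\pi_0$.

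If $M\ge1/2$, division by $M$ gives
$$|\widehat QF_j-\mathbb P(D\omega^\circ F_j)|\lesssim T+\rho_1\|v\|_\Sigma\lesssim T.$$
The first claim in (4) now follows from the identities
$$(\widehat m-m)^\top v=\widehat QF_0,\qquad(\widehat\Sigma v)_j=\widehat QF_j-\widehat m_j\widehat QF_0.$$
The second follows from (b), because $\|v\|_{\widehat\Sigma}^2\le\widehat Q(v^\top\xi)^2\le2\|Dv^\top\xi\|_n^2/\pi_0$.

If $M<1/2$, then $\rho_1\ge\pi_0/24$. Both claims then follow from $\mathcal E(v)\le2\|v\|_1$ and $\|v\|_{\widehat\Sigma}\le\|v\|_1$. $\square$

### A.2 Proof of Theorem 3.1

**Lemma A.2.** *Suppose (4) holds. Let $v=w-w'$, where $w,w'\in\Delta$ and $w'$ is $s$-sparse. Then, with $R=R(s/\kappa)$,*
$$\mathcal E(v)\lesssim\sqrt R\,\|v\|_\Sigma+R.$$

*Proof.* Write $d=s/\kappa$ and $t=\|v\|_\Sigma$. The entries of $v$ sum to zero and at most $s$ of them are negative. Hence $\|v\|_1\le2$, and if $d<\infty$ then $\|v\|_1\le2\sqrt s\|v\|_2\le2\sqrt d\,t$.

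We first find $q$ with
$$
\rho_q^2\lesssim R,\qquad N_q(v)\lesssim t+\sqrt R.\tag{8}
$$
Let $\bar q=\lfloor d\wedge k\rfloor$. Suppose some $q\le\bar q$ has $L_q/n\ge1/q$, and take the least one. It is at least two, because $L_1<n$. Then $1/q\le\Psi(d)$ and $L_q/n\le2L_{q-1}/n\le2\Psi(d)$, which gives (8).

Otherwise $\Psi(d)=L_{\bar q}/n$. If $\bar q=k$, take $q=p$, for which $\theta_p=\rho_p\lesssim\sqrt R$. If $\bar q<k$, take $q=\bar q\ge d/2$, for which $\|v\|_1/\sqrt q\le2\sqrt2\,t$. Again (8) holds.

By (8), the first term in (4) is $\lesssim\sqrt R\,t+R$. The second is at most a constant times
$$\min\{\varepsilon_\pi(t+\sqrt R),\ r_n,\ \sqrt d\,r_nt\},$$
with the last entry omitted if $d=\infty$. Choosing the entry that corresponds to the minimum in $\Phi(d)$ bounds this by $\sqrt R\,t+R$. $\square$

Write $\widehat f$ and $\widehat B$ for the estimated objective and constraint matrix.

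*Proof of (i).* Let $v=\widehat w-w^*$. Since $\widehat f(\widehat w)\le\widehat f(w^*)$,
$$
f(\widehat w)-f(w^*)\le\tfrac12(\widehat w+w^*)^\top(\Sigma-\widehat\Sigma)v+\lambda(\widehat m-m)^\top v
\le(1+\lambda)\mathcal E(v).\tag{9}
$$
By (2) and Lemma A.2, $\|v\|_\Sigma\lesssim(1+\lambda)\sqrt R$. Substituting this bound into Lemma A.2 and (9) proves (i). $\square$

For (ii), we compare $\widehat w$ with an exact solution of a shifted population program. The next lemma is deterministic and applies to any moment estimates.

**Lemma A.3.** *Let $\gamma>0$ and $\eta=\max_i\mathcal E(\mathbf e_i)\le\gamma/2$. Then the estimated program is feasible, and some $w'\in\mathcal W_\eta$ satisfies*
$$\|\widehat w-w'\|_\Sigma^2\le4K\,\mathcal E(\widehat w-w'),\qquad\|w'-w^*\|_\Sigma^2\le8K\eta.$$

*Proof.* The form of $B$ gives $\|(\widehat B-B)v\|_\infty\le\mathcal E(v)\le\eta\|v\|_1$. Put $\Lambda=(1+4\lambda)/\gamma$. For $\tau\ge0$, let $W(\tau)$ be the set of minimizers of $f(w)+\tau^\top(Bw-c)$ over $\Delta$.

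The oscillation of $f$ on $\Delta$ is at most $1/2+2\lambda=\gamma\Lambda/2$. Comparison with a point attaining the margin $\gamma$ therefore gives
$$
\tau^\top(Bw-c)\le\gamma(\Lambda/2-\|\tau\|_1),\qquad w\in W(\tau).\tag{10}
$$

By Kakutani's fixed point theorem there is a pair $(w',\tau')$ with
$$
w'\in W(\tau'),\qquad\tau'\in\arg\max_{\tau\ge0,\ \|\tau\|_1\le\Lambda}\tau^\top(\widehat Bw'-c).
$$
The theorem applies because the domains are compact and convex, and both correspondences have closed graphs and nonempty convex values.

If $\widehat Bw'-c$ had a positive entry, then $\|\tau'\|_1=\Lambda$, and (10) would give the contradiction
$$0<\tau'^\top(\widehat Bw'-c)\le-\gamma\Lambda/2+\eta\Lambda\le0.$$
Hence $\widehat Bw'\le c$ and $\tau'^\top(\widehat Bw'-c)=0$. With $c'=c-(\widehat B-B)w'$, the pair $(w',\tau')$ satisfies the optimality conditions for (P) with right-hand side $c'$. Thus $w'\in\mathcal W_\eta$.

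For $v=\widehat w-w'$ we have
$$\nabla\widehat f(\widehat w)^\top v\le0,\qquad\tau'^\top\widehat Bv\le0,\qquad\{\nabla f(w')+B^\top\tau'\}^\top v\ge0.$$
Since $\|v\|_\Sigma^2=\{\nabla f(\widehat w)-\nabla f(w')\}^\top v$, these imply
$$
\|v\|_\Sigma^2\le\{\nabla f(\widehat w)-\nabla\widehat f(\widehat w)\}^\top v+\tau'^\top(B-\widehat B)v
\le(1+\lambda+\Lambda)\mathcal E(v)\le4K\mathcal E(v).
$$

Finally, let $\tau^*$ be a multiplier for $w^*$, so that $w^*\in W(\tau^*)$. Complementary slackness and (10) give $\|\tau^*\|_1\le\Lambda/2$. Add the first-order conditions for $w'$ and $w^*$, and then use feasibility and complementary slackness in the two programs:
$$
\|w'-w^*\|_\Sigma^2\le(\tau^*-\tau')^\top B(w'-w^*)\le(\tau^*-\tau')^\top(c'-c)\le2\Lambda\eta\le8K\eta.\qquad\square
$$

*Proof of (ii).* Taking $q=1$ in (4) gives $\eta\le\delta$ with $C_1=3C_0$. Lemmas A.2 and A.3 give $\|\widehat w-w'\|_\Sigma\lesssim K\sqrt R$, and by definition $\|w'-w^*\|_\Sigma\le\Omega(\delta)$. This is the first bound. Since $\mathcal E(\widehat w-w')\le2\delta$, both squared distances in Lemma A.3 are at most $8K\delta$. This is the second. $\square$

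### A.3 Proof of Theorem 3.2

**Upper bounds.** Take $x=3$. All losses are bounded, so we may assume $\log(ep)+3\le n$, since otherwise the claimed rates are of constant order. Likewise, in (iii) we may assume $\gamma_0\ge2\delta$, and Theorem 3.1(ii) then gives the bound.

For (i), note that $x/n\lesssim\Psi(s)$. If $L_s/n>1/s$, then $\Psi(s)\ge1/s$, so $\Psi(s/\kappa)=\Psi(s)$ and Theorem 3.1(i) suffices.

Otherwise $\Psi(s)=L_s/n$. Put $q=\min(2s+1,p)$, so that $\rho_q^2\lesssim\Psi(s)$. Add to $\mathcal C$ the constraints (3) for this $q$ and all $q$-sparse $u$, with $\theta_q$ replaced by $\rho_q$. The set remains closed and convex.

The sparse case of Lemma A.1 shows that (a) holds for this smaller set. It also gives (b)–(d) with $\theta_q$ replaced by $\rho_q$ whenever $\|v\|_0\le q-1$. For such $v$, the vector $u=(-m^\top v,v)$ is $q$-sparse. Steps 2 and 3 therefore give (4) with $N_q(v)=\|v\|_\Sigma+\rho_q\|v\|_1$.

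Now minimize $\widehat f$ over the $s$-sparse points of $\Delta$. The minimizer differs from an $s$-sparse solution $w^*$ in at most $q-1$ coordinates, so (8) holds with $R=\Psi(s)+\Phi(s/\kappa)$. The last paragraph of the proof of Lemma A.2, together with (9), gives the upper bound in (i). The upper bound in (ii) follows from (1).

**Tools for the lower bounds.** In every construction we set $Y=DY^a$. An estimator that is within half the separation of the candidate solutions identifies the true candidate. It therefore suffices to show that every test errs with probability greater than $0.1$. We use three standard facts.

- If two mixtures are within total variation $1/2$, every test errs with probability at least $1/4$ under some component.
- If $N\ge2$ laws have pairwise Kullback–Leibler divergences at most $\frac12\log N$, every test errs with probability at least $1/(2e+1)$ under one of them. This is Birgé's inequality (Massart 2007, Corollary 2.18).
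- If $M\ge4q$, there are $N$ subsets of $\{1,\dots,M\}$ of size $q$, with pairwise symmetric differences at least $q/2$ and $\log N\gtrsim q\log(M/q)$ (Massart 2007, Lemma 4.10).

By (2), lower bounds for the squared tracking error also apply to the regret.

**The sampling term.** Let $\alpha>0$ satisfy $2\kappa\le\alpha^2\le1/4$. Given $w\in\Delta$, let $\vartheta_i\in[0,\alpha w_i]$ solve $\vartheta_i=\alpha(1-\vartheta_i^2)w_i$. Let $X$ have independent sign coordinates with means $\vartheta_i$, and set $Y^a=\alpha X$ and $\pi=1/2$. The nuisance functions do not depend on $w$, and we supply them exactly. We have
$$m=\alpha\vartheta,\qquad\Sigma=\alpha^2\operatorname{diag}(1-\vartheta_i^2)\succeq\tfrac34\alpha^2I,\qquad\Sigma w=m.$$
Thus (1) holds and $w^*=w$.

Fix $q_0\le s$ and let $q=\max(1,\lfloor q_0/8\rfloor)$. Then $q+1\le s$, and either $q=1$ or $4q\le k-1$. Using singletons in the first case and the packing above in the second, we obtain $N\ge2$ subsets $J\subset\{1,\dots,k-1\}$ with $\log N\gtrsim L_q\gtrsim L_{q_0}$. Consider
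$$w^J=(1-h)\mathbf e_k+\frac hq\mathbf 1_J,\qquad h^2=\min\Big\{1,\frac{q\log N}{6n\alpha^2}\Big\}.$$

Two of the corresponding laws differ in at most $2q$ coordinate means, each by at most $\alpha h/q$. For signs with means $\vartheta,\vartheta'\in[0,1/2]$, the divergence is at most $\frac43(\vartheta-\vartheta')^2$. The divergence between the $n$-sample laws is therefore at most $3n\alpha^2h^2/q\le\frac12\log N$.

The squared Euclidean separation is at least
$$\frac{h^2}{2q}\gtrsim\min\Big\{\frac1{q_0},\frac{L_{q_0}}{n\alpha^2}\Big\}.$$
Taking $\alpha=1/2$ and maximizing over $q_0$ gives the term $\Psi(s)$ in (i) and (ii). If $sL_s\le n\kappa$, taking $\alpha^2=2\kappa$ and $q_0=s$ gives the Euclidean lower bound $\Psi(s)/\kappa$.

**The nuisance term.** We hide a small mean in the correlation between the two nuisance errors.

**Lemma A.4.** *Let $\nu,\beta\in[0,1/2]$ and $b=\nu\beta/(1-\nu^2)$. There are two finite families of laws of $(X,D,S)$, with $S\in\{-1,1\}$ independent of $D$ given $X$, such that:*

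- *$|\pi-1/2|\le\nu/2$ and $|\mathbb E(S\mid X)|\le2\beta$ in both families;*
- *$\mathbb ES=b$ in the first family and $\mathbb ES=-b$ in the second;*
- *the uniform mixtures of their $n$-sample laws of $(X,D,DS)$ are within total variation $1/2$.*

*Proof.* Let $X$ be uniform on $[0,1]$, which we divide into $n^2$ equal cells. Let $z(X)$ equal $1$ on one half of each cell and $-1$ on the other. Each family is indexed by the choices of the positive halves. Set
$$\pi=\frac{1+\nu z}2,\qquad\mathbb E(S\mid X)=\mp\frac{\beta z}{1+\nu z}.$$
The first two properties follow by direct calculation. For $\varsigma\in\{-1,1\}$,
$$
\mathbb P(D=1,S=\varsigma\mid X)=\frac{1+\nu z\mp\beta\varsigma z}4,\qquad\mathbb P(D=0\mid X)=\frac{1-\nu z}2.
$$
Both expressions are affine in $z$. Given covariates in distinct cells, the values $z(X_t)$ are independent fair signs under either mixture, so the conditional laws of the data coincide. Two covariates share a cell with probability at most $\binom n2/n^2\le1/2$. $\square$

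Assume $r_n>0$, since otherwise $\Phi=0$. Put
$$H=\max\{\kappa/s,\ \varepsilon_\mu^2,\ r_n\}\le1,\qquad\text{so that}\qquad\Phi(s/\kappa)=r_n^2/H.$$
Set $\alpha=\sqrt H/2$, and apply Lemma A.4 with $\nu=\varepsilon_\pi/2$ and $\beta=\varepsilon_\mu/(2\sqrt H)$. Then $b\le1/3$ and $r_n/8\le\alpha b\le r_n/6$.

Let $s'$ be the largest even integer not exceeding $\max(2,\kappa/H)$. Then $s'\le s$ and $\kappa/s'\le2H$. Let $u\in\mathbb R^k$ have $s'/2$ entries equal to $1$, then $s'/2$ entries equal to $-1$, and zeros afterwards. With fair signs $U_i$ independent of each other and of $(X,D,S)$, define
$$Y_i^a=\alpha u_iS+\sqrt\kappa\,U_i-\tfrac12\mathbb 1(i>s').$$
Then $|Y_i^a|\le1$. Supply $\widehat\pi=1/2$, and as regression fits supply the constant moments that correspond to a fair sign $S$. For $0\le i,j\le k$, the quantity $\mathbb E(Y_i^aY_j^a\mid S)$ is affine in $S$ with slope at most $\alpha$ in absolute value. The regression errors are thus at most $2\alpha\beta\le\varepsilon_\mu$.

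Both families have covariance $\Sigma=\alpha^2(1-b^2)uu^\top+\kappa I$. Define
$$V=\alpha^2(1-b^2)+\kappa/s'\in[2H/9,\ 9H/4],\qquad t=\alpha b/V\le3/4.$$
Let $w_\pm$ have entries $(1\pm tu_i)/s'$ for $i\le s'$ and zero elsewhere. In the family with $\mathbb ES=\pm b$, the gradient $\Sigma w_\pm-m$ equals $\kappa/s'$ on the support and $1/2$ off it. Hence $w_\pm$ is an $s$-sparse solution. Moreover,
$$\|w_+-w_-\|_\Sigma^2=4t^2V\asymp r_n^2/H.$$
In both families the observed data are the same randomized function of $(X,D,DS)$. Lemma A.4 therefore completes the proof of (i).

For (ii), suppose first that $H\le\kappa/2$. Then $s'\le\kappa/H$, and
$$\|w_+-w_-\|_2^2=4t^2/s'\gtrsim\Phi(s/\kappa)/\kappa.$$
If $H>\kappa/2$, pass to a subclass by decreasing $\varepsilon_\mu$ until $\max(\varepsilon_\mu^2,\varepsilon_\pi\varepsilon_\mu)=\kappa/2$. The new value of $H$ is $\kappa/2$. The new value of $\Phi$ is either $\varepsilon_\pi^2$ or $\kappa/2$, so it is at least the minimum of its original value and $\kappa/2$. The first case now proves (ii).

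**The return floor.** Let $0<b\le5\gamma_0/16$, and define $h\in(0,1]$ by $b=5\gamma_0h^2/16$. Let $S$ be a sign with mean $\pm b$, and let the $U_i$ be as above. With $S'=S/5-3\gamma_0h^2/16$, set
$$
Y_1^a=S'+\frac{U_1}5+\gamma_0h,\qquad Y_2^a=S'+\frac{U_2}5-\gamma_0h,
$$
$$
Y_i^a=S'+\frac{U_1+U_2+U_i}5+2\gamma_0\qquad(i\ge3).
$$
Then $|Y_i^a|\le1$ and $m_3\ge\gamma_0$. If $\mathbf 1^\top v=0$, then $\|v\|_\Sigma^2=\|v\|_2^2/25$. If $\mathbf 1^\top v\ne0$, the variable $S$ contributes positive variance. Hence $\Sigma\succ0$.

Consider $w=(\frac12+t,\frac12-t,0,\dots,0)$, where $t=h/16$ if $\mathbb ES=b$ and $t=h/8$ if $\mathbb ES=-b$. In both cases
$$m^\top w=\mathbb ES/5-3\gamma_0h^2/16+2t\gamma_0h=0.$$
Put $\tau=t/(25\gamma_0h)$. Then $\tau\gamma_0\in\{1/400,1/200\}$, so $\tau>1$. Up to a common additive constant, the first two entries of $\Sigma w-\tau m$ equal $1/50$. The others equal $1/25-2\tau\gamma_0>1/50$.

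Thus $w$ solves (P), with multiplier $\tau-1>0$ for the floor and positive multipliers for the zero weights. LICQ holds because $m_1\ne m_2$, the budget being treated as one equality constraint. The two solutions have squared distance $h^2/128\asymp b/\gamma_0$.

It remains to make the sign of $\mathbb ES$ undetectable, which we do in two ways.

First take $X=S$, $\pi=1/2$, exact fits and $b=\frac14\min(\gamma_0,n^{-1/2})$. The fits are the same under both laws. The divergence between the samples is at most $4nb^2/(1-b^2)\le1/2$, so the total variation is at most $1/2$ by Pinsker's inequality.

Second, if $r_n>0$, take $b=\frac14\min(\gamma_0,r_n)$. Lemma A.4 produces this value with $\nu=\varepsilon_\pi/2$ and some $\beta\le\varepsilon_\mu/2$. Supply $\widehat\pi=1/2$ and the moments for a fair sign $S$. The conditional moments given $S$ have slopes at most one in absolute value, so the regression errors are at most $2\beta\le\varepsilon_\mu$.

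The larger of these two choices of $b$ proves (iii). $\square$

### A.4 Proof of Theorem 4.1

(i) For positive definite $\widehat\Sigma$, the column condition is equivalent to
$$
\max\big\{|(\check m-\widehat m)^\top v|,\ \|(\check\Sigma-\widehat\Sigma)v\|_\infty\big\}
\le4C_0\rho_1\|v\|_{\widehat\Sigma}\quad\text{for all }v.\tag{11}
$$
By (4), the right side is $\lesssim\rho_qN_q(v)$. The first bound in (4) therefore holds for $(\bar m,\bar\Sigma)$ with a larger constant. So does the second, because
$$\|v\|_{\bar\Sigma}^2\le\|v\|_{\widehat\Sigma}^2+4C_0\rho_1\|v\|_1\|v\|_{\widehat\Sigma}\lesssim N_q(v)^2.$$
The proof of Theorem 3.1 used only (4).

(ii) Let $C_{\mathbb P}$ be a sufficiently large constant depending on $k$, $\mathbb P$ and $\pi_0$. We have $\rho_p/\rho_1\to1$, and $N_p(v)/\|v\|_\Sigma\to1$ uniformly in $v\ne0$. By (4) with $q=p$, with probability tending to one,
$$
\mathcal E(v)\le\big(\tfrac32C_0\rho_1+C_{\mathbb P}r_n\big)\|v\|_\Sigma\quad\text{for all }v.\tag{12}
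$$

Each doubly robust raw moment is an average of bounded variables. Its conditional bias is $\mathbb P\{(\pi/\widehat\pi-1)(\sigma_{ij}-\widehat\sigma_{ij})\}$, which is at most $r_n/\pi_0$ in absolute value. The moment error of $(\check m,\check\Sigma)$ therefore satisfies, uniformly in $v$,
$$
\check{\mathcal E}(v)\le\{C_{\mathbb P}r_n+O_{\mathbb P}(n^{-1/2})\}\|v\|_\Sigma.\tag{13}
$$

Let $G_n=\{r_n\le C_0\rho_1/(8C_{\mathbb P})\}$. Since $n^{-1/2}=o(\rho_1)$ and $\rho_1\to0$, the following hold on $G_n$ outside an event of vanishing probability:
$$\mathcal E(v)+\check{\mathcal E}(v)\le2C_0\rho_1\|v\|_\Sigma\ \text{ for all }v,\qquad\widehat\Sigma\succeq\Sigma/4,\qquad\check\Sigma\succeq\Sigma/4.$$
These imply (11), so the doubly robust moments are accepted. If $r_n=O_{\mathbb P}(n^{-1/2})$, then $\mathbb P(G_n)\to1$. This proves the last assertion of the theorem.

In general, use (13) on $G_n$. On its complement $\rho_1=O(r_n)$, and we use (12) and (13). It follows that the largest entrywise error $\eta$ of $(\bar m,\bar\Sigma)$ is $O_{\mathbb P}(r_n\vee n^{-1/2})$.

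If $\eta\le\gamma/2$, Lemma A.3 gives $\|\bar w-w'\|_\Sigma^2\le4K\eta\|\bar w-w'\|_1$, and hence $\|\bar w-w'\|_2=O(\eta)$. The Lipschitz property quoted after Theorem 3.1 gives $\|w'-w^*\|_2=O(\eta)$. If $\eta>\gamma/2$, then $\|\bar w-w^*\|_2\le\sqrt2\le3\eta/\gamma$. In both cases $\|\bar w-w^*\|_2=O(\eta)$, as required. $\square$
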